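\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{thm}{Theorem}

\title{An Elementary View on Continuized Nesterov Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove the convergence rates of the continuized Nesterov acceleration of Berthier, Bach, Flammarion, Gaillard and Taylor without stochastic calculus. A gradient step removes from the usual potential at least as much as mixing adds per unit of time. Against the exponential density of the next gradient time, this inequality integrates exactly. The resulting proof covers convex and strongly convex functions together, keeps the original assumptions and constants, and needs no It\^o formula, martingale theorem or moment estimate. The guarantees for the discrete iterates and for noisy gradients follow in a few more lines.
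\end{abstract}

\maketitle

\section{Introduction}

Large optimization problems are commonly solved with gradient methods, and the acceleration of \citet{nesterov1983} is the standard way to speed these up. Its analysis is more transparent in continuous time, where a potential function can be differentiated \citep{su2016,wilson2021}. A differential equation, however, still has to be turned into an algorithm.

Throughout, $f:\R^d\to\R$ is convex and differentiable (hence continuously differentiable), has a minimizer $x_*$, and satisfies
\begin{equation}\label{eq:assumption}
\forall x,y\in\R^d,\qquad \frac{\mu}{2}\Vert y-x\Vert^2\leq f(y)-f(x)-\langle\nabla f(x),y-x\rangle\leq\frac{L}{2}\Vert y-x\Vert^2
\end{equation}
for some $L>0$ and $\mu\geq0$. The upper bound is $L$-smoothness. The lower bound is convexity if $\mu=0$, and $\mu$-strong convexity if $\mu>0$.

For such functions, \citet{berthier2021} designed a continuous-time process that can be simulated exactly: the \emph{continuized} acceleration, which queries the gradient only when a Poisson clock rings. Their main theorem bounds the expected error at time $t$ by $O(t^{-2})$ in the convex case and by $O(\exp(-\sqrt{\mu/L}\,t))$ in the strongly convex case. The method has since been developed for stochastic gradients and gossip \citep{even2021}, for quasar-convex functions \citep{wang2023,hermant2025}, and for quasar-convex optimization over networks \citep{kuruzov2026}.

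The analyses known to us rest on stochastic calculus. They write the process as an equation driven by a Poisson measure, expand a potential by an It\^o formula, and discard a compensated stochastic integral because it is a martingale. \citet[Section~3]{hermant2025} give the most streamlined account of this method that we know.

In this paper, we give a complete proof made of two deterministic inequalities and one integral of a derivative. The potential is that of \citet{berthier2021}. We average it over one waiting time at a time, using a truncated form of the identity
\begin{equation}\label{eq:stein}
\E\big[\psi(\tau)-\dot\psi(\tau)\big]=\psi(0),\qquad \tau\text{ exponential with rate }1 .
\end{equation}
This identity is classical in Stein's method \citep[see][]{ross2011}, and \citet[Lemma~3.1]{zhang2024} used it in non-smooth non-convex optimization to analyze randomly scaled updates. Arguing jump by jump is also classical for Markov jump processes \citep{feller1940,davis1984}. Our contribution is to show that these two elementary ideas replace all the stochastic calculus in the analysis of the continuized acceleration. No result from the works cited here is used in the proofs.

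\medskip\noindent\textbf{Notations.}
A dot denotes a time derivative; primes only distinguish parameters. We write $s\wedge t=\min(s,t)$.

\medskip\noindent\textbf{Structure of the paper.}
Section~\ref{sec:reminders} defines the process. Section~\ref{sec:main} contains the main theorem, its full proof, and a comparison with earlier proofs. Sections~\ref{sec:discrete} and~\ref{sec:noise} state the companion bounds for the discrete iterates and for additive noise, which are derived in Appendix~\ref{ap:proofs}.

\section{Reminders on the continuized acceleration}\label{sec:reminders}

Let $0=T_0<T_1<T_2<\dots$ have independent increments, each exponential with rate $1$. Almost surely, every $T_k$ is finite and $T_k\to\infty$. Starting from $x_0,z_0\in\R^d$, two right-continuous variables \emph{mix} on each interval $(T_k,T_{k+1})$,
\begin{equation}\label{eq:mixing}
\dot x_t=\eta_t(z_t-x_t),\qquad \dot z_t=\eta_t'(x_t-z_t),
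\end{equation}
and take a \emph{gradient step} at each time $t=T_k$, $k\geq1$,
\begin{equation}\label{eq:step}
x_t=x_{t-}-\gamma_t\nabla f(x_{t-}),\qquad z_t=z_{t-}-\gamma_t'\nabla f(x_{t-}).
\end{equation}

In the convex case below, $\eta_t=2/t$ and $\eta_t'=0$, so \eqref{eq:mixing} is singular at $t=0$. Its solutions on $(0,T_1)$ are $z_t=z_0$ and $x_t=z_0+c/t^2$, $c\in\R^d$. As in the implementation of \citet{berthier2021}, the process follows the only bounded one, $x_t=z_0$. The value of $x_0$ then plays no role.

\section{Convergence without stochastic calculus}\label{sec:main}

The following statement is Theorem~3 of \citet{berthier2021}.

\begin{thm}[Rates in continuous time]\label{thm:main}
Let $t>0$.
\begin{enumerate}
\item If $\eta_t=\frac2t$, $\eta_t'=0$, $\gamma_t=\frac1L$ and $\gamma_t'=\frac{t}{2L}$, then
\[
\E f(x_t)-f(x_*)\leq\frac{2L\Vert z_0-x_*\Vert^2}{t^2}.
\]
\item If $\mu>0$, $\eta_t=\eta_t'=\sqrt{\frac\mu L}$, $\gamma_t=\frac1L$ and $\gamma_t'=\frac1{\sqrt{\mu L}}$, then
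\[
\E f(x_t)-f(x_*)\leq\Big(f(x_0)-f(x_*)+\frac\mu2\Vert z_0-x_*\Vert^2\Big)\exp\Big(-\sqrt{\frac\mu L}\,t\Big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Translate so that $x_*=0$ and $f(x_*)=0$. Set $A_t=t^2$ and $\mu=0$ in case~(1), and $A_t=\exp(\sqrt{\mu/L}\,t)$ in case~(2). In both cases $\dot A_t=\eta_tA_t$ and $\eta_t\gamma_t'=1/L$. Consider the non-negative potential
\[
\phi_t=A_tf(x_t)+A_t\frac L2\Vert\eta_tz_t\Vert^2 .
\]
Its second term is $2L\Vert z_t\Vert^2$ in case~(1), which also defines it at $t=0$, and $\frac\mu2A_t\Vert z_t\Vert^2$ in case~(2). It thus suffices to show that $\E\phi_t\leq\phi_0$. In the first two steps, $(x,z)$ is any solution of \eqref{eq:mixing} at any positive time, and $g=\nabla f(x)$.

\smallskip\noindent\emph{Gradient step.}
A step subtracts the same vector $g/L$ from $x$ and from $\eta z$. By smoothness, this lowers $f(x)$ by at least $\frac1{2L}\Vert g\Vert^2$, while it adds $\frac1{2L}\Vert g\Vert^2-\eta\langle g,z\rangle$ to $\frac L2\Vert\eta z\Vert^2$. The potential $\phi^+$ after the step therefore satisfies
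\begin{equation}\label{eq:loss}
\phi^+\leq\phi-\dot A\,\langle g,z\rangle .
\end{equation}

\smallskip\noindent\emph{Mixing.}
Differentiating along \eqref{eq:mixing} gives, in both cases,
\begin{equation}\label{eq:gain}
\dot\phi=\dot A\Big(f(x)+\langle g,z-x\rangle+\frac\mu2\big(\Vert z\Vert^2+2\langle z,x-z\rangle\big)\Big)\leq\dot A\,\langle g,z\rangle .
\end{equation}
Indeed, $\Vert z\Vert^2+2\langle z,x-z\rangle=\Vert x\Vert^2-\Vert x-z\Vert^2$, and $f(x)-\langle g,x\rangle+\frac\mu2\Vert x\Vert^2\leq0$ by \eqref{eq:assumption} with $y=0$. Together, \eqref{eq:loss} and \eqref{eq:gain} give $\phi^+\leq\phi-\dot\phi$.

\smallskip\noindent\emph{Averaging.}
Condition on $T_0,\dots,T_k$, and suppose that $s:=T_k<t$. For $u\geq s$, let $\psi_u$ be the potential along the trajectory that only mixes after time $s$, and $\psi_u^+$ its value after a gradient step at time $u$. These functions are fixed by the conditioning, and $\psi$ is $C^1$ on $[s,t]$. (In case~(1) with $s=0$, $\psi_u=u^2f(z_0)+2L\Vert z_0\Vert^2$.) The time $T_{k+1}$ has density $e^{s-u}$ on $(s,\infty)$, and $\psi^+\leq\psi-\dot\psi$, so
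\begin{equation}\label{eq:average}
\begin{aligned}
\E\big[\phi_{T_{k+1}\wedge t}\,\big|\,T_0,\dots,T_k\big]
&=e^{s-t}\psi_t+\int_s^te^{s-u}\psi_u^+\,\diff u\\
&\leq e^{s-t}\psi_t-\int_s^t\frac{\diff}{\diff u}\big(e^{s-u}\psi_u\big)\,\diff u
=\psi_s=\phi_{T_k\wedge t}.
\end{aligned}
\end{equation}
If instead $T_k\geq t$, then $\phi_{T_{k+1}\wedge t}=\phi_{T_k\wedge t}$. By induction,
\begin{equation}\label{eq:key}
\E\,\phi_{T_k\wedge t}\leq\phi_0\qquad\text{for all }k\geq0 .
\end{equation}
Almost surely $T_k\wedge t=t$ for large $k$, so Fatou's lemma gives $\E\phi_t\leq\phi_0$.
\end{proof}

Let us compare this argument with the earlier ones. The inequality $\phi^+\leq\phi-\dot\phi$ is the drift condition $I_t\leq0$ of \citet[Appendix~B.1]{berthier2021}, and it comes from the same properties of $f$. They reach it by cancelling five coefficients and solving a pair of differential equations, which also serves to discover the parameters. Written in the variable $\eta z$, the verification involves a single cross term, $\dot A\langle g,z\rangle$. The cancellation of $\Vert g\Vert^2$ in \eqref{eq:loss} is the one familiar from linear coupling \citep{allenzhu2017}.

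The main simplification is the passage from the drift condition to the theorem. Both \citet[Proposition~2]{berthier2021} and \citet[Proposition~3]{hermant2025} rely on an It\^o formula for Poisson jumps and on the martingale property of a compensated integral. That property comes from the theory of stochastic integration. As the integrand is signed and unbounded, applying it in full detail also takes a moment estimate or a localization. All of this is replaced by \eqref{eq:average}, which uses only the fundamental theorem of calculus. The signed cross term is eliminated before any expectation is taken. Every random variable that we average is therefore non-negative, and there is no integrability condition to check.

\section{Convergence of the discrete iterates}\label{sec:discrete}

An implementation computes the points $\tilde x_k=x_{T_k}$, at the cost of one gradient each. Their guarantee is Theorem~5 of \citet{berthier2021}.

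\begin{thm}[Rates after $k$ gradient steps]\label{thm:discrete}
Let $k\geq0$.
\begin{enumerate}
\item In the setting of Theorem~\ref{thm:main}(1),
\[
\E\big[T_k^2\big(f(\tilde x_k)-f(x_*)\big)\big]\leq2L\Vert z_0-x_*\Vert^2 .
\]
\item In the setting of Theorem~\ref{thm:main}(2),
\[
\E\Big[\exp\Big(\sqrt{\frac\mu L}\,T_k\Big)\big(f(\tilde x_k)-f(x_*)\big)\Big]\leq f(x_0)-f(x_*)+\frac\mu2\Vert z_0-x_*\Vert^2 .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{ap:discrete}. The original argument invokes optional stopping for uniformly integrable supermartingales. \citet[Theorem~6]{hermant2025} avoid uniform integrability by stopping a martingale at a bounded time and then applying Fatou's lemma. We take the same limit as they do, but need no stopping theorem, because \eqref{eq:key} is already the bound at $T_k\wedge t$.

\section{Robustness of the argument to additive noise}\label{sec:noise}

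Suppose now that both updates \eqref{eq:step} at time $T_k$ use an estimate $\nabla f(x_{T_k-},\xi_k)$ of the gradient. The variables $\xi_1,\xi_2,\dots$ are i.i.d.\ and independent of the times, and for every $x\in\R^d$,
\begin{equation}\label{eq:noise}
\E_\xi\nabla f(x,\xi)=\nabla f(x),\qquad\E_\xi\Vert\nabla f(x,\xi)-\nabla f(x)\Vert^2\leq\sigma^2 .
\end{equation}
We then recover Theorem~6 of \citet{berthier2021}.

\begin{thm}[Rates with noisy gradients]\label{thm:noise}
Assume \eqref{eq:noise}, and let $t>0$.
\begin{enumerate}
\item In the setting of Theorem~\ref{thm:main}(1),
\[
\E f(x_t)-f(x_*)\leq\frac{2L\Vert z_0-x_*\Vert^2}{t^2}+\frac{\sigma^2t}{3L}.
\]
\item In the setting of Theorem~\ref{thm:main}(2),
\[
\E f(x_t)-f(x_*)\leq\Big(f(x_0)-f(x_*)+\frac\mu2\Vert z_0-x_*\Vert^2\Big)\exp\Big(-\sqrt{\frac\mu L}\,t\Big)+\frac{\sigma^2}{\sqrt{\mu L}}.
\]
\end{enumerate}
\end{thm}

The proof, in Appendix~\ref{ap:noise}, adds a deterministic term to the potential to absorb the future noise.

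\section{Conclusion}

The rates of the continuized acceleration follow from the inequality $\phi^+\leq\phi-\dot\phi$ and from the fact that $e^{-t}(\phi-\dot\phi)$ is an exact derivative. This also explains the role of the Poisson clock. By \eqref{eq:stein}, the growth of the potential over an exponential wait equals, on average, its rate of growth at the end of the wait, and the gradient step taken at that moment removes at least this amount.

The averaging step uses no convexity. It should therefore also shorten other continuized analyses that are based on a non-negative potential.

\appendix

\section{Analysis of the discrete iterates and of noisy gradients}\label{ap:proofs}

We keep the normalization and the notation of the proof of Theorem~\ref{thm:main}.

\subsection{Discrete iterates: proof of Theorem~\ref{thm:discrete}}\label{ap:discrete}

Fix $k$ and let $t\to\infty$ in \eqref{eq:key}. Almost surely $T_k\wedge t=T_k$ for large $t$, so Fatou's lemma gives
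\[
\E\big[A_{T_k}f(\tilde x_k)\big]\leq\E\,\phi_{T_k}\leq\phi_0 .
\]
This is the claim in both cases. \qed

\subsection{Noisy gradients: proof of Theorem~\ref{thm:noise}}\label{ap:noise}

Write $\hat g=\nabla f(x,\xi)$. Using smoothness and expanding the square,
\[
f\Big(x-\frac{\hat g}L\Big)+\frac L2\Big\Vert\eta z-\frac{\hat g}L\Big\Vert^2
\leq f(x)+\frac L2\Vert\eta z\Vert^2-\eta\langle\hat g,z\rangle+\frac1L\langle\hat g-g,\hat g\rangle .
\]
By \eqref{eq:noise}, $\E_\xi\hat g=g$ and $\E_\xi\langle\hat g-g,\hat g\rangle=\E_\xi\Vert\hat g-g\Vert^2\leq\sigma^2$. As \eqref{eq:gain} is unchanged, we obtain $\E_\xi\phi^+\leq\phi-\dot\phi+\sigma^2A/L$. Hence, for fixed $t$, the non-negative potential
\[
\Phi_u=\phi_u+\frac{\sigma^2}L\int_u^tA_r\,\diff r,\qquad0\leq u\leq t,
\]
satisfies $\E_\xi\Phi^+\leq\Phi-\dot\Phi$. The averaging step now applies to $\Phi$: condition also on $\xi_1,\dots,\xi_k$, and in \eqref{eq:average} replace $\psi_u^+$ by its mean over the independent variable $\xi_{k+1}$. This gives $\E\Phi_t\leq\Phi_0$, and so
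\[
\E f(x_t)\leq\frac{\phi_0}{A_t}+\frac{\sigma^2}{L}\cdot\frac1{A_t}\int_0^tA_r\,\diff r .
\]
Finally, $A_t^{-1}\int_0^tA_r\,\diff r$ equals $t/3$ in case~(1) and is at most $\sqrt{L/\mu}$ in case~(2). \qed

\end{document}
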